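\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\fS}{\mathfrak{S}}
\newcommand{\fT}{\mathfrak{T}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\tO}{\widetilde{O}}

\begin{document}

\title{Explicit Capacity-Achieving Wiretap Codes for Finite Type~II, Compound, and Arbitrarily Varying Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
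\maketitle

\begin{abstract}
We study finite-alphabet wiretap channels governed by unknown, non-adaptively chosen state sequences. Explicit codes were known to achieve certain single-letter rates for such channels. We construct explicit codes that achieve the secrecy capacity, which can be positive when those rates are zero. The main channel and the eavesdropper channel may each be compound or arbitrarily varying, and the eavesdropper may also read a prescribed fraction of the entire codeword. More generally, up to an arbitrarily small tolerance, the types of the two state sequences may be constrained to compact sets. The eavesdropper's set is arbitrary. The main channel's set must satisfy a regularity condition, which always holds when the main channel matrices are linearly independent. At each fixed rate below capacity, construction, encoding, and decoding take time $N(\log N)^{O(1)}$ for length $N$, and the maximal error probability and the semantic leakage decay exponentially in $N$. The codes are concatenated, with an inner code of constant size. They use no shared randomness, and the eavesdropper's output may be a finite-dimensional quantum system.
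\end{abstract}

\section{Introduction}

The wiretap channel \cite{Wyner,CK} models communication in the presence of an eavesdropper. When its statistics are known, efficient codes can be built from polar codes or from extractors, e.g., \cite{MV,BTV}. Unknown statistics are described by type~II models \cite{OW,GCP2,NY}, compound models \cite{Liang,BBSc}, and arbitrarily varying models \cite{BBSa,WNB,NWB,GCPa}.

Chou \cite{Chou} gave one explicit construction for these three kinds of uncertainty on the eavesdropper channel. It achieves single-letter rates, which can be smaller than the secrecy capacity. It also needs binary inputs, a type~II constraint on every encoding block, and, in the arbitrarily varying case, a best channel for the eavesdropper. Explicit coding for an arbitrarily varying main channel is left open in \cite{Chou}.

We make the following contributions, for finite alphabets and non-adaptive state sequences.
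(i)~We construct explicit codes that achieve the secrecy capacity of every model in \cite{Chou}, without the three restrictions above. We also give a binary-input channel for which the rate of \cite{Chou} is zero and the capacity is positive.
(ii)~The codes achieve the secrecy capacity when the main channel is arbitrarily varying, which answers the question of \cite{Chou} for unconstrained states. They also do so under state constraints that are regular (Definition~\ref{def:reg}) and imposed with an arbitrarily small tolerance.
(iii)~At each fixed rate below capacity, the codes run in quasi-linear time, are semantically secure, and have exponentially small error probability and leakage.
(iv)~These results also hold against a finite-dimensional quantum eavesdropper.
As with Forney's codes \cite{Forney}, an inner code of constant size is built into the algorithms. We do not bound the constants in terms of the gap to capacity.

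Our starting point is a short wiretap code for independent and identically distributed (i.i.d.) states. An adversary who knows where the short codewords lie can align the states with them. We therefore interleave the codewords with a permutation chosen by a short random seed. An outer secret sharing scheme then turns a small constant error and leakage into exponentially small ones.

The main difficulty is to convey the seed. A header does not work, since a constrained jammer can spend its budget on the header. Instead, we overwrite a small fraction of the codeword with pilot symbols whose positions and values encode the seed. The receiver computes a short list of seeds and compares them in pairs. Under a regular constraint, we show that the comparison succeeds unless the jammer can afford to imitate a whole codeword, and in that case no code with the same input distribution is reliable.

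Section~\ref{sec:model} gives the model and reviews earlier work, and Section~\ref{sec:results} states our results. Section~\ref{sec:scheme} presents the coding scheme. Sections~\ref{sec:ach}, \ref{sec:conv}, and \ref{sec:cor} contain the proofs, and Section~\ref{sec:concl} concludes.

\section{Notation}

Logarithms are in base two, and $h$ is the binary entropy. We write $\llbracket 1,N\rrbracket\triangleq\{1,\dots,N\}$, and $\mathbf{x}$ or $x^{1:N}$ for a sequence with components $x^i$. The type of $\mathbf{x}$ is $\tau(\mathbf{x})$, and $\tau(\mathbf{x},\mathbf{y},\dots)$ is a joint type. The norm $\|\cdot\|$ is the $\ell_1$ norm for vectors and the trace norm for matrices. For a distribution $P$ and a channel $T$, the output distribution is $PT$. A distribution is dyadic if its values are integer multiples of a power of $1/2$. Time is measured on a random access machine, and $\tO(N)\triangleq N(\log N)^{O(1)}$. Implicit constants may depend on the channel and on the target rate.

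\section{Model and known results}\label{sec:model}

Let $\cX,\cY,\fT,\fS$ be finite sets. In state $t\in\fT$, the main channel has transition probabilities $W_t(y|x)$. In state $s\in\fS$ and on input $x$, the eavesdropper receives a density matrix $V_s(x)$ of a fixed finite dimension. A classical eavesdropper corresponds to diagonal matrices, in which case ``density matrix'' can be read as ``distribution'' throughout.

For an input $x^{1:N}$ and state sequences $\bt\in\fT^N$ and $\bs\in\fS^N$, the receiver observes $Y^{1:N}(\bt)$ with distribution $\prod_iW_{t^i}(\cdot|x^i)$. The eavesdropper observes $Z^{1:N}(\bs)$ with density matrix $\bigotimes_iV_{s^i}(x^i)$. The state sequences may depend on the code, but they are fixed before the transmission and are unknown to the legitimate users.

Uncertainty is described by nonempty compact sets $\cP$ and $\cQ$ of distributions on $\fT$ and $\fS$, which need not be convex. A sequence $\bt$ is \emph{$\delta$-admissible} if some $p\in\cP$ satisfies
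\[
\|\tau(\bt)-p\|\le\delta\quad\text{and}\quad\operatorname{supp}\tau(\bt)\subseteq\operatorname{supp}p .
\]
Admissibility of $\bs$ is defined in the same way with $\cQ$.

\begin{defn}
A code of length $N$ consists of a message set $\cM$, a stochastic encoder from $\cM$ to $\cX^N$, and a deterministic decoder from $\cY^N$ to $\cM$. Its rate is $N^{-1}\log|\cM|$. The legitimate users share no randomness.
\end{defn}

\begin{defn}\label{def:ach}
A rate $R$ is achievable if there exist $\delta>0$ and, for all large $N$, codes of rate at least $R$ such that, for a uniform message $M$ and its estimate $\widehat M$,
\[
\max_{\bt}\Prob[\widehat M\ne M]\to0,\qquad \max_{\bs}\frac1N I\big(M;Z^{1:N}(\bs)\big)\to0 .
\]
The maxima are over $\delta$-admissible sequences. The secrecy capacity $C_s$ is the supremum of the achievable rates.
\end{defn}

We use these weak criteria to strengthen the converse. Our codes satisfy much stronger ones. Each criterion involves only one of the two channels, so the model includes the case where one state sequence drives both.

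If $\cP$ is the set of point masses, then the admissible sequences are the constant ones, and the main channel is \emph{compound}. If $\cP$ contains all distributions, then the main channel is \emph{arbitrarily varying}.

To add a \emph{type~II} observation to eavesdropper channels $(V_s)_{s\in\fS_0}$, take $\fS\triangleq\fS_0\times\{0,1\}$. State $(s,0)$ delivers $V_s(x)$, and state $(s,1)$ delivers both $V_s(x)$ and $x$. For $\alpha\in[0,1]$, let $\cQ_\alpha$ consist of the distributions $q$ with $q(\fS_0\times\{1\})=\alpha$. For a compound eavesdropper channel, we also require that $q$ be supported on $\{s\}\times\{0,1\}$ for some $s$.

We recall the two results closest to ours. Both concern classical eavesdroppers.

\begin{thm}[{\cite[Theorems 7, 8, and 11]{Chou}}]\label{th:chou}
Let $|\cX|=2$, and let the eavesdropper read a fraction $\alpha$ of every encoding block. If both channels are compound, then explicit codes achieve, with strong secrecy, the rate
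\begin{equation}\label{eq:single}
\max_{p_{UX},\,|\mathcal U|\le2}\Big[\min_tI(U;Y(t))-\alpha I(U;X)-(1-\alpha)\max_{s\in\fS_0}I(U;Z(s))\Big]^+ .
\end{equation}
The same holds for a known main channel and an arbitrarily varying eavesdropper channel, provided that all the eavesdropper channels are degraded versions of one of their convex combinations.
\end{thm}

\begin{thm}[\cite{BBSc}]
If both channels are compound and $\alpha=0$, then
\[
C_s=\lim_{\ell\to\infty}\frac1\ell\sup_{p_{UX^{1:\ell}}}\Big[\min_tI(U;Y^{1:\ell}(t))-\max_sI(U;Z^{1:\ell}(s))\Big].
\]
\end{thm}

For unconstrained arbitrarily varying channels, a multi-letter formula is given in \cite{WNB,NWB}. With shared randomness, cost constraints are treated in \cite{Janda}, and type constraints in \cite{GCPa}. The latter work obtains single-letter rates for convex constraint sets without assuming a best eavesdropper channel. Constrained models are also studied in \cite{Chen}. These works rely on random codes of the full length.

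Several of our ingredients come from earlier work. Permuting a codeword at random and describing the permutation to the receiver goes back to Ahlswede \cite{Ahl78,Ahl86}. Graves and Beemer \cite{GB} concatenate and permute wiretap codes to handle one prescribed eavesdropper type with a known main channel. They use a randomly drawn family of permutations and a header. Guruswami and Smith \cite{GS} hide the seed of a pseudorandom permutation inside the codeword to obtain explicit codes for additive errors, without secrecy. Our comparison of candidate seeds is modeled on the decoder of Csisz\'ar and Narayan \cite{CN}. Our security proof is related to the reduction of noisy leakage to probing \cite{DDF} and to expansions over fault sets in quantum fault tolerance \cite{AB}.

\section{Statement of main results}\label{sec:results}

For a distribution $p$ on $\fT$, let $W_p\triangleq\sum_tp(t)W_t$.

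\begin{defn}\label{def:reg}
The set $\cP$ is \emph{regular} if $p\in\cP$, $W_{p'}=W_p$, and $\operatorname{supp}p'\subseteq\operatorname{supp}p$ together imply $p'\in\cP$.
\end{defn}

Every union of faces of the probability simplex is regular. This covers all compound and all unconstrained arbitrarily varying main channels. Every constraint that depends only on $W_p$ is regular. In particular, if the matrices $(W_t)_{t\in\fT}$ are linearly independent, then every $\cP$ is regular.

\begin{defn}
A distribution $P$ on $\cX$ is \emph{symmetrizable} if there are channels $T,T'$ from $\cX$ to $\fT$ such that $PT\in\cP$, $PT'\in\cP$, and
\begin{equation}\label{eq:sym}
\sum_tT(t|x')W_t(y|x)=\sum_tT'(t|x)W_t(y|x')\qquad\text{for all }x,x',y .
\end{equation}
\end{defn}

This combines the constrained symmetrizability of \cite{CN} with the two-channel condition of \cite{CAVC}.

Let $Y_p^{1:\ell}$ be the output of the memoryless channel $W_p$ on input $X^{1:\ell}$. Let $Z_q^{1:\ell}\triangleq(S^{1:\ell},Z^{1:\ell}(S^{1:\ell}))$, where the states are i.i.d.\ with distribution $q$ and independent of the input. Define
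\begin{equation}\label{eq:F}
F(P)\triangleq\sup\frac1\ell\Big[\min_{p\in\cP}I(U;Y_p^{1:\ell}|Q)-\max_{q\in\cQ}I(U;Z_q^{1:\ell}|Q)\Big].
\end{equation}
The supremum is over $\ell\ge1$ and finite-valued $(Q,U,X^{1:\ell})$ with $\frac1\ell\sum_ip_{X^i}=P$. Finally, with $\sup\emptyset\triangleq0$, let
\[
C^*\triangleq\sup\{F(P):P\text{ is not symmetrizable}\}.
\]

\begin{thm}\label{th:main}
Let $\cP$ be regular and let $\cQ$ be any nonempty compact set. Then $C_s=C^*$. For every $0<R<C_s$, there exist $\delta,c>0$ such that, for all large $N$, the scheme of Section~\ref{sec:scheme} has rate at least $R$ and the following properties.
\begin{enumerate}
\item For every message and every $\delta$-admissible $\bt$, the error probability is at most $2^{-cN}$.
\item For every distribution of $M$ and every $\delta$-admissible $\bs$, we have $I(M;Z^{1:N}(\bs))\le2^{-cN}$.
\item Construction, encoding, and decoding take time $\tO(N)$. Construction and decoding are deterministic, and the encoder uses only private fair coins.
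\end{enumerate}
\end{thm}

The algorithms contain a finite amount of data that depends on the channel and on $R$, but not on $N$. This is the sense in which the codes are explicit. For the classical models, the tolerance $\delta$ can be removed.

\begin{cor}\label{cor}
Let each of the two channels be compound or arbitrarily varying without state constraints. Let the eavesdropper also read any $\lfloor\alpha N\rfloor$ positions of the codeword, chosen in advance. The secrecy capacity is zero if the main channel is arbitrarily varying and \eqref{eq:sym} has a solution. Otherwise, it is $\sup_PF(P)$ with $\cQ=\cQ_\alpha$. Every smaller positive rate is achieved with Properties 1)--3) of Theorem~\ref{th:main}.
\end{cor}

In the cases covered by Theorem~\ref{th:chou}, taking $\ell=1$ and a constant $Q$ in \eqref{eq:F} recovers \eqref{eq:single}. The blockwise model of \cite{Chou} is handled by using our code in each block. The improvement in rate can be strict.

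\begin{prop}\label{prop}
There is a binary-input wiretap channel, with a known main channel and a compound classical eavesdropper channel with two states, such that \eqref{eq:single} is zero for every $\alpha$, even without the bound on $|\mathcal U|$, while the secrecy capacity is at least $0.022-0.305\alpha$.
\end{prop}

\begin{rem}\label{rem:nonreg}
The bound $C_s\le C^*$ does not use regularity. For a non-regular $\cP$, Theorem~\ref{th:main} can be applied to the regular superset $\{p':W_{p'}=W_p\text{ for some }p\in\cP\}$. This leaves $F$ unchanged but may make more distributions symmetrizable. We do not claim that the resulting rate is optimal.
\end{rem}

\section{Coding scheme}\label{sec:scheme}

We will use the following continuity property several times.

\begin{lem}\label{lem:cont}
There is a function $\omega$, with $\omega(\epsilon)\to0$ as $\epsilon\to0$, such that the following holds for all $\ell$ and $(Q,U,X^{1:\ell})$. The quantities $\frac1\ell I(U;Y_p^{1:\ell}|Q)$ and $\frac1\ell I(U;Z_q^{1:\ell}|Q)$ change by at most $\omega(\epsilon)$ if $p$ and $q$ are moved by at most $\epsilon$, or if an expected fraction at most $\epsilon$ of the input letters is modified. In particular, $F$ is continuous.
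\end{lem}

\begin{proof}
Let $\epsilon\le1/2$. Couple the two experiments so that their (state, input) pairs differ in an expected fraction at most $\epsilon$ of the positions. Let $B$ list these positions and the corresponding pairs of the first experiment. The first output can be simulated from the second output and $B$. Hence, the first mutual information exceeds the second by at most
\[
H(B)\le\ell\big(h(\epsilon)+\epsilon\log(|\cX||\fT||\fS|)\big).
\]
The roles of the experiments are symmetric. For the last claim, any $P$ can be mapped to any $P'$ by a channel that modifies its input with probability $\|P-P'\|/2$.
\end{proof}

\subsection{Primitives used in the coding scheme}

\noindent\textbf{Primitive 1}: Inner code. Consider a stochastic encoder $\phi$ from $\{0,1\}^\kappa$ to $\cX^k$ and a decoder $\psi$. For an input $u$ and states $\bt\in\fT^k$ and $\bs\in\fS^k$, let $e(u,\bt)$ be the error probability, and let $\Gamma(u,\bs)$ be the eavesdropper's density matrix.

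\begin{lem}\label{lem:inner}
Let $P$ be dyadic with full support, $0<R_1<F(P)$, and $\epsilon>0$. For all large $k$ and $\kappa\triangleq\lceil kR_1\rceil$, there exist an encoder $\phi$ with dyadic probabilities, a decoder $\psi$, and density matrices $(\Gamma_0(\bs))_{\bs\in\fS^k}$ such that:
\begin{enumerate}
\item[(a)] for every $u$, each letter of $\phi(u)$ has distribution exactly $P$;
\item[(b)] for every $p\in\cP$, the mean of $2^{-\kappa}\sum_ue(u,\bt)$ under $\bt\sim p^{\otimes k}$ is at most $\epsilon$;
\item[(c)] for every $q\in\cQ$, the mean of $\lambda(\bs)\triangleq\max_u\frac12\|\Gamma(u,\bs)-\Gamma_0(\bs)\|$ under $\bs\sim q^{\otimes k}$ is at most $\epsilon$.
\end{enumerate}
\end{lem}
\begin{proof}See Appendix~\ref{app:inner}.\end{proof}

\noindent\textbf{Primitive 2}: Robust secret sharing. A stochastic encoder is \emph{$d$-robust} if its input can be recovered from its output after any $d$ or fewer symbol errors, and the joint distribution of any $d$ or fewer output symbols does not depend on the input.

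\begin{lem}\label{lem:outer}
For every $\epsilon_0>0$, there exists $\beta\in(0,1)$ such that, for all large $n$, there is a $\beta n$-robust encoder from at least $(1-\epsilon_0)n$ bits to $n$ bits. It uses fair coins, and its construction, encoding, and decoding take time $\tO(n)$.
\end{lem}
\begin{proof}See Appendix~\ref{app:outer}.\end{proof}

We run $\kappa$ copies of this encoder with independent coins and collect their $j$th output bits into one symbol. This gives a $\beta n$-robust encoder $f^{\mathrm{SS}}$ from at least $(1-\epsilon_0)\kappa n$ bits to $(\{0,1\}^\kappa)^n$.

\medskip
\noindent\textbf{Primitive 3}: Interleaving. For every perfect square $m$, the Margulis--Gabber--Galil graph is an explicit $8$-regular multigraph on $m$ vertices. The nontrivial eigenvalues of its normalized adjacency matrix have modulus at most $5\sqrt2/8<0.9$ \cite[Section~8]{HLW}. Take its $g$th power, which has degree $d\triangleq8^g$. For $k$ a power of two, define
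\[
n\triangleq md^{k-1},\qquad D\triangleq kd^{k-1},\qquad N\triangleq kn=mD .
\]

Index the walks $(v_1,\dots,v_k)$ in this graph by $j\in\llbracket1,n\rrbracket$, distinguishing parallel edges. Block $j$ has $k$ slots, and its $i$th slot is located at $v_i$. Exactly $D$ slots are located at each vertex, and we number them by $\mathbb Z_D$. We identify the $N$ channel uses with the pairs $(v,z)$, where $v$ is a vertex and $z\in\mathbb Z_D$.

A \emph{seed} is a tuple $\sigma=(r_v,r'_v)_v\in(\mathbb Z_D\times\{0,1\}^\kappa)^m$, that is, a string of $m(\kappa+\log D)$ bits. It assigns slot number $z$ at vertex $v$ to channel use $(v,z+r_v)$. It also gives Block $j$ the offset $o_j(\sigma)\triangleq r'_{v_1}$. For a state sequence $\bt$, let $\bt_j(\sigma)\in\fT^k$ be the states met by Block $j$, and define $\bs_j(\sigma)$ similarly.

\begin{lem}\label{lem:int}
Fix $k$, $\kappa$, and $\epsilon>0$, and let $g$ and $m$ be large enough. Let $\bt\in\fT^N$, $u_1,\dots,u_n\in\{0,1\}^\kappa$, and $f:\{0,1\}^\kappa\times\fT^k\to[0,1]$. Let $\bar f$ be the mean of $f$ under the product of the uniform distribution and $\tau(\bt)^{\otimes k}$. Then, for a uniform seed,
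\[
\Prob\Big[\frac1n\sum_{j=1}^nf\big(u_j\oplus o_j(\sigma),\bt_j(\sigma)\big)>\bar f+2\epsilon\Big]\le\exp(-2\epsilon^2m/k^2).
\]
The same holds with $\fS$ in place of $\fT$.
\end{lem}
\begin{proof}See Appendix~\ref{app:int}.\end{proof}

\noindent\textbf{Primitive 4}: Pilot words. Let $\pi$ be a rational distribution on a finite set $\cA$. For $a\in\cA$ and $\mathbf v\in\{0,1\}^N$, the \emph{$(a,\mathbf v)$-correlation} of a word $\ba\in\cA^N$ is
\[
\frac1N\sum_{i=1}^N\big(\mathbf 1\{a^i=a\}-\pi(a)\big)v^i .
\]

\begin{lem}\label{lem:pilot}
For every rational $\xi\in(0,1)$, there exist $\gamma,L_0>0$ and, for all large $N$, words $\ba_\sigma\in\cA^N$ indexed by $\sigma\in\{0,1\}^{\lfloor\gamma N\rfloor}$ such that:
\begin{enumerate}
\item[(a)] $\|\tau(\ba_\sigma)-\pi\|\le\xi$ for all $\sigma$;
\item[(b)] for every $\bt\in\fT^N$, all but at most $L_0$ indices $\sigma$ satisfy
\[
\|\tau(\ba_\sigma,\ba_{\sigma'},\bt)-\pi\otimes\tau(\ba_{\sigma'},\bt)\|\le\xi\quad\text{for all }\sigma'\ne\sigma;
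\]
\item[(c)] for every $(a,\mathbf v)$, at most $L_0$ indices $\sigma$ have a word with $(a,\mathbf v)$-correlation at least $\xi$.
\end{enumerate}
The word $\ba_\sigma$ and the list in (c) can be computed deterministically in time $\tO(N)$.
\end{lem}
\begin{proof}See Appendix~\ref{app:pilot}.\end{proof}

\subsection{A test between two seeds}\label{sec:test}

Fix a distribution $P$ on $\cX$ with full support, and $\eta\in(0,1)$. Let $\cA\triangleq\cX\cup\{*\}$, where $*$ marks a position without a pilot. Define
\[
\pi(x)\triangleq\eta P(x),\qquad\pi(*)\triangleq1-\eta,\qquad W_t(y|*)\triangleq\sum_xP(x)W_t(y|x).
\]
For a channel $K$ from $\cA$ to $\fT$, define a distribution on $\cA\times\cA\times\cY$ by
\[
\mu_K(a,a',y)\triangleq\pi(a)\pi(a')\sum_tK(t|a')W_t(y|a).
\]
It describes a true pilot letter $a$, a competing pilot letter $a'$ that may be correlated with the state, and the output $y$. Let $\cG\triangleq\{\mu_K:\pi K\in\cP\}$, which is compact. Write $\mu^\top(a,a',y)\triangleq\mu(a',a,y)$, and let $\mu(a,y)$ and $\mu(y)$ denote the marginals on the first and third coordinates and on the third coordinate.

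\begin{lem}\label{lem:sep}
Let $\cP$ be regular, and suppose that $P$ is not symmetrizable. Then there is a rational $\Delta>0$ such that:
\begin{enumerate}
\item[(a)] $\|\mu-(\mu')^\top\|\ge\Delta$ for all $\mu,\mu'\in\cG$;
\item[(b)] for every $\mu\in\cG$, some $(a,y)$ satisfies $\mu(a,y)-\pi(a)\mu(y)\ge\Delta$.
\end{enumerate}
\end{lem}

\begin{proof}
By compactness, it suffices to prove both statements with ``$>0$'' in place of ``$\ge\Delta$''.

(a) Suppose that $\mu_K=\mu_{K'}^\top$ with $\pi K,\pi K'\in\cP$. Since $\pi$ has full support,
\begin{equation}\label{eq:KK}
\sum_tK(t|a')W_t(y|a)=\sum_tK'(t|a)W_t(y|a')\qquad\text{for all }a,a',y .
\end{equation}
The restrictions $T,T'$ of $K,K'$ to $\cX$ therefore satisfy \eqref{eq:sym}. Applying \eqref{eq:KK} first to $(x,*)$ and then to $(x,x')$ gives
\begin{align*}
\sum_tK(t|*)W_t(y|x)&=\sum_{x'}P(x')\sum_tK'(t|x)W_t(y|x')\\
&=\sum_{x'}P(x')\sum_tK(t|x')W_t(y|x)=W_{PT}(y|x).
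\end{align*}
Now $\pi K=\eta PT+(1-\eta)K(\cdot|*)$. Hence, $W_{\pi K}=W_{PT}$ and $\operatorname{supp}PT\subseteq\operatorname{supp}\pi K$. Regularity gives $PT\in\cP$. In the same way, $PT'\in\cP$. Thus $P$ is symmetrizable, a contradiction.

(b) Let $\mu=\mu_K$ and $p\triangleq\pi K\in\cP$, so that $\mu(a,y)=\pi(a)W_p(y|a)$. The differences in (b) sum to zero. If none is positive, then all vanish, and $W_p(\cdot|x)$ does not depend on $x$. In that case, $T(\cdot|x)=T'(\cdot|x)=p$ shows that $P$ is symmetrizable, a contradiction.
\end{proof}

Fix a finite set $\cG_0$ of rational vectors within Hausdorff distance $\Delta/8$ of $\cG$. Given an output $\mathbf y$, we say that $\sigma$ \emph{beats} $\sigma'$ if $\tau(\ba_\sigma,\ba_{\sigma'},\mathbf y)$ is within $\Delta/4$ of $\cG_0$. Two seeds cannot beat each other. Otherwise, this joint type would be within $3\Delta/8$ of both some $\mu$ and some $(\mu')^\top$ with $\mu,\mu'\in\cG$, contradicting Lemma~\ref{lem:sep}(a).

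\subsection{Choice of the parameters}\label{sec:par}

Let $0<R<C^*$. The symmetrizable distributions form a closed set, since $\cP$ is compact. By Lemma~\ref{lem:cont}, there is thus a dyadic, non-symmetrizable $P$ with full support and $F(P)>R$. We choose the other constants in the following order.
\begin{enumerate}
\item Choose $R_1\in(R,F(P))$ and $\epsilon_0>0$ with $(1-\epsilon_0)R_1>R$. Take $\beta$ from Lemma~\ref{lem:outer}, and set $\epsilon\triangleq\beta/32$.
\item Take an inner code from Lemma~\ref{lem:inner}, with $k\ge2$ a power of two.
\item Choose a rational $\eta\in(0,\beta/(4k)]$, and take $\Delta$ and $\cG_0$ from Section~\ref{sec:test}.
\item Choose a rational $\xi\in(0,\eta]$ with $(|\cA|^2|\cY|+3)\xi\le\Delta/8$. Take $\gamma$ and $L_0$ from Lemma~\ref{lem:pilot}, and set $\delta\triangleq\frac12\min(\xi,\epsilon/k)$.
\item Choose $g$ so large that Lemma~\ref{lem:int} applies and $(\kappa+\log D)/D\le\min(\gamma,\xi^2/k)$.
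\end{enumerate}
By the last step, a seed has at most $\min(\gamma N,\xi^2n)$ bits. After padding with zeros, it indexes a pilot word. The parameters $m$ and $n$ are proportional to $N$.

\subsection{Encoding and decoding}

\noindent\textbf{Algorithm 1} (Encoding of a message $M$)
\begin{enumerate}
\item Compute $(u_1,\dots,u_n)\triangleq f^{\mathrm{SS}}(M)$, and draw an independent uniform seed $\sigma$.
\item For each $j$, compute $\phi(u_j\oplus o_j(\sigma))$ with fresh coins. Place its letters in the channel uses that $\sigma$ assigns to Block $j$.
\item At every position $i$ with $a_\sigma^i\ne*$, replace the current letter by $a_\sigma^i$. Transmit the result.
\end{enumerate}

\noindent\textbf{Algorithm 2} (Decoding of an output $\mathbf y$)
\begin{enumerate}
\item For each $(a,y)\in\cA\times\cY$, set $v^i\triangleq\mathbf 1\{y^i=y\}$, and list the seeds whose pilot word has $(a,\mathbf v)$-correlation at least $\xi$. Let $\mathcal L$ be the union of these lists.
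\item Find $\widehat\sigma\in\mathcal L$ that beats all other members of $\mathcal L$. If there is none, output an arbitrary message.
\item Undo the interleaving given by $\widehat\sigma$, apply $\psi$ to each block, and remove the offsets.
\item Apply the decoder of $f^{\mathrm{SS}}$.
\end{enumerate}

\noindent\textbf{High-level description of the coding scheme}: The seed need not be secret. It only has to be independent of the states, so that the inner code meets state patterns with nearly i.i.d.\ statistics. The pilots destroy a small fraction of the blocks, and the outer code treats these blocks as errors. By Lemma~\ref{lem:inner}(a), a position without a pilot has the same input distribution for every message. The receiver can therefore identify the seed before decoding any block.

\section{Proof of Theorem \ref{th:main}: achievability}\label{sec:ach}

We first take $N=mD$ with $m$ a large perfect square, and we allow $2\delta$-admissible state sequences. Fix such $\bt$ and $\bs$. Choose $p\in\cP$ and $q\in\cQ$ within $2\delta$ of their types. Then
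\begin{equation}\label{eq:prod}
\|\tau(\bt)^{\otimes k}-p^{\otimes k}\|\le2k\delta\le\epsilon,\qquad\|\tau(\bs)^{\otimes k}-q^{\otimes k}\|\le\epsilon .
\end{equation}
All bounds below are uniform in the message, $\bt$, and $\bs$.

\subsection{Recovery of the seed}

\begin{lem}\label{lem:seed}
We have $\Prob[\widehat\sigma\ne\sigma]\le2^{-\Omega(N)}$, where a failure in Step 2 of Algorithm 2 counts as $\widehat\sigma\neq\sigma$.
\end{lem}

\begin{proof}
The seed is one of the exceptions in Lemma~\ref{lem:pilot}(b) with probability at most $L_02^{-m}$. Condition on any other seed $\sigma$ and on $(u_1,\dots,u_n)$. The outputs of the $n$ blocks are then independent. By Lemma~\ref{lem:inner}(a), $Y^i$ has distribution $W_{t^i}(\cdot|a_\sigma^i)$, whether or not $a_\sigma^i=*$.

Fix a seed $\sigma'\ne\sigma$. Each entry of $\tau(\ba_\sigma,\ba_{\sigma'},Y^{1:N})$ is a sum of $n$ independent variables with values in $[0,1/n]$, and its mean is
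\[
\bar\tau(a,a',y)\triangleq\sum_t\tau(\ba_\sigma,\ba_{\sigma'},\bt)(a,a',t)\,W_t(y|a).
\]
There are at most $2^{\xi^2n}$ seeds. By Hoeffding's inequality and the union bound, all entries are within $\xi$ of their means, for all $\sigma'$, except with probability
\[
2|\cA|^2|\cY|\,2^{\xi^2n}\exp(-2\xi^2n)=2^{-\Omega(N)}.
\]
Assume from now on that all entries are this close to their means.

The marginals of $\tau(\ba_{\sigma'},\bt)$ are within $\xi$ of $\pi$ and within $2\delta\le\xi$ of $p$. Applying a maximal coupling to each coordinate gives a distribution $\nu$ with marginals exactly $\pi$ and $p$ and with $\|\nu-\tau(\ba_{\sigma'},\bt)\|\le2\xi$. Write $\nu(a',t)=\pi(a')K(t|a')$. Then $\pi K=p$, so $\mu_K\in\cG$.

By Lemma~\ref{lem:pilot}(b), $\|\tau(\ba_\sigma,\ba_{\sigma'},\bt)-\pi\otimes\nu\|\le3\xi$. Passing both distributions through the channel gives $\|\bar\tau-\mu_K\|\le3\xi$. Therefore
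\begin{equation}\label{eq:close}
\|\tau(\ba_\sigma,\ba_{\sigma'},Y^{1:N})-\mu_K\|\le(|\cA|^2|\cY|+3)\xi\le\Delta/8 .
\end{equation}
Hence, $\sigma$ beats every other seed, and no seed beats $\sigma$. Moreover, by \eqref{eq:close} for any one $\sigma'$ and by Lemma~\ref{lem:sep}(b), one of the correlations of $\ba_\sigma$ in Step 1 of Algorithm 2 is at least $7\Delta/8\ge\xi$. Thus $\sigma\in\mathcal L$ and $\widehat\sigma=\sigma$.
\end{proof}

\subsection{Reliability}

Consider Steps 3 and 4 of Algorithm 2 run with the true seed, and condition on $(u_1,\dots,u_n)$. By Lemma~\ref{lem:pilot}(a), the number of blocks that contain a pilot is at most $(\eta+\xi)N\le\beta n/2$.

By Lemma~\ref{lem:inner}(b), Lemma~\ref{lem:int}, and \eqref{eq:prod}, the seed satisfies
\[
\frac1n\sum_je\big(u_j\oplus o_j(\sigma),\bt_j(\sigma)\big)\le4\epsilon=\beta/8
\]
except with probability $2^{-\Omega(N)}$. Given such a seed, the blocks without pilots are decoded incorrectly independently of each other, with the probabilities that appear in this sum. By Hoeffding's inequality, more than $\beta n/2$ of them are incorrect with probability $2^{-\Omega(N)}$. Otherwise, at most $\beta n$ blocks are incorrect in total, and the outer decoder returns $M$. Together with Lemma~\ref{lem:seed}, this proves Property 1).

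\subsection{Security analysis}

Let $\lambda_j\triangleq\lambda(\bs_j(\sigma))$. By Lemma~\ref{lem:inner}(c), Lemma~\ref{lem:int}, and \eqref{eq:prod},
\begin{equation}\label{eq:good}
\sum_j\lambda_j\le\beta n/8
\end{equation}
except with probability $2^{-\Omega(N)}$ over the seed. This event does not involve the message.

Fix a seed that satisfies \eqref{eq:good}, and first omit Step 3 of Algorithm 1. Define
\[
A_j\triangleq\Gamma_0(\bs_j(\sigma)),\qquad B_j(u)\triangleq\Gamma\big(u\oplus o_j(\sigma),\bs_j(\sigma)\big)-A_j ,
\]
so that $\|A_j\|=1$ and $\|B_j(u)\|\le2\lambda_j$. With tensor factors placed according to their blocks, the eavesdropper's density matrix for a given message is
\[
\E\bigotimes_{j=1}^n\big(A_j+B_j(u_j)\big)=\sum_{\mathcal J\subseteq\llbracket1,n\rrbracket}\Big(\E\bigotimes_{j\in\mathcal J}B_j(u_j)\Big)\otimes\bigotimes_{j\notin\mathcal J}A_j ,
\]
where the expectation is over the coins of $f^{\mathrm{SS}}$. By robustness, the terms with $|\mathcal J|\le\beta n$ do not depend on the message. The remaining terms have total norm at most
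\[
\sum_{|\mathcal J|>\beta n}\prod_{j\in\mathcal J}2\lambda_j
\stackrel{(a)}{\le}2^{-\beta n}\prod_{j=1}^n(1+4\lambda_j)
\stackrel{(b)}{\le}2^{-\beta n}\exp(\beta n/2)\le2^{-\beta n/4},
\]
where $(a)$ follows by multiplying each term by $2^{|\mathcal J|-\beta n}\ge1$ and then summing over all $\mathcal J$, and $(b)$ follows from \eqref{eq:good}. The density matrices of any two messages are thus within $2^{1-\beta n/4}$ of each other.

Restoring Step 3 amounts to discarding the outputs at the pilot positions and replacing them by $V_{s^i}(a_\sigma^i)$. This operation depends only on $(\sigma,\bs)$ and cannot increase the distance. Let $\rho_M$ be the eavesdropper's density matrix for message $M$, averaged over the seed. Any two of these matrices are within $2^{-\Omega(N)}$ of each other. Their dimension is $2^{O(N)}$, so Fannes' inequality \cite{Wilde} gives, for every message distribution,
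\[
I\big(M;Z^{1:N}(\bs)\big)=H(\E\rho_M)-\E H(\rho_M)\le2^{-\Omega(N)}.
\]
This proves Property 2).

\subsection{Secrecy rate and complexity}

The rate is at least $(1-\epsilon_0)\kappa/k\ge(1-\epsilon_0)R_1>R$. The inner code and the set $\cG_0$ have constant size, and the graph has constant degree. The list $\mathcal L$ has at most $|\cA||\cY|L_0$ members, and each comparison takes time $\tO(N)$. Property 3) now follows from Lemmas~\ref{lem:outer} and \ref{lem:pilot}.

For a general length $N$, use the largest length $N'=mD\le N$ with $m$ a perfect square, and fill the other $N-N'=O(\sqrt N)$ positions with a fixed letter. For large $N$, the rate is still at least $R$, and the first $N'$ states of a $\delta$-admissible sequence form a $2\delta$-admissible sequence. Hence, Properties 1)--3) hold for every $0<R<C^*$ and all large $N$.

\section{Proof of Theorem \ref{th:main}: converse}\label{sec:conv}

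Let $R>0$ be achievable with tolerance $\delta$, and let $e_N\to0$ be the worst-case average error probability of the codes. By Fano's inequality, $\log|\cM|=O(N)$. Let $\Theta\triangleq\tau(X^{1:N})$ be the type of the transmitted word.

\subsection{Symmetrizable types are rarely sent}

We adapt the symmetrization argument of \cite{Ericson,CN}. The set of symmetrizable distributions is a finite union of sets $\mathcal B$, independent of $N$, such that all members of $\mathcal B$ have the same support and are within $\delta/2$ of some $P_{\mathcal B}\in\mathcal B$. Fix one such set, and let $T,T'$ be channels showing that $P_{\mathcal B}$ is symmetrizable.

Let $(M,\mathbf X)$ and $(M',\mathbf X')$ be independent message--codeword pairs. Draw $\bt$ by applying $T$ to each letter of $\mathbf X'$, and draw $\bt'$ by applying $T'$ to each letter of $\mathbf X$. Define
\[
\mathcal E\triangleq\{\tau(\mathbf X)\in\mathcal B,\ \tau(\mathbf X')\in\mathcal B,\ M\ne M'\}.
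\]
Conditionally on the two pairs, \eqref{eq:sym} shows that the output for $(\mathbf X,\bt)$ and the output for $(\mathbf X',\bt')$ have the same distribution. On $\mathcal E$, the conditional error probabilities of these two transmissions therefore sum to at least one.

On $\mathcal E$, the type of $\bt$ has conditional mean $\tau(\mathbf X')T$. This distribution is within $\delta/2$ of $P_{\mathcal B}T\in\cP$ and has the same support. Hence, $\bt$ is $\delta$-admissible with conditional probability $1-o(1)$, and the same holds for $\bt'$. Moreover, $\bt$ is independent of $(M,\mathbf X)$. The probability that $\bt$ is admissible and the first transmission fails is thus at most $e_N$, and likewise for the second transmission. We obtain
\[
\Prob[\Theta\in\mathcal B]^2-|\cM|^{-1}\le\Prob[\mathcal E]\le2e_N+o(1).
\]
Summing over the sets $\mathcal B$ shows that $\Theta$ is symmetrizable with probability $o(1)$.

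\subsection{Bound on the rate}

Fix $\epsilon>0$ and finite $\epsilon$-nets $\cP_0\subseteq\cP$ and $\cQ_0\subseteq\cQ$. States drawn i.i.d.\ from a member of these nets are $\delta$-admissible with probability $1-o(1)$. Hence, $H(M|Y_p^{1:N})=o(N)$ for $p\in\cP_0$, and $I(M;Z_q^{1:N})=o(N)$ for $q\in\cQ_0$. For each value $P$ of $\Theta$, define
\[
G(P)\triangleq\big(\log|\cM|-H(M|\Theta=P)\big)+\sum_{p\in\cP_0}H(M|Y_p^{1:N},\Theta=P)+\sum_{q\in\cQ_0}I(M;Z_q^{1:N}|\Theta=P).
\]
Every term is nonnegative. Since $H(\Theta)=O(\log N)$, we have $\E G(\Theta)=o(N)$. By the previous subsection, there is a non-symmetrizable value $P$, depending on $N$, with $G(P)=o(N)$.

Conditionally on $\Theta=P$, the marginals of $X^{1:N}$ average to $P$. Use this conditional distribution in \eqref{eq:F}, with $\ell=N$, $U=M$, and a constant $Q$. By Lemma~\ref{lem:cont},
\[
C^*\ge F(P)\ge\frac{\log|\cM|-G(P)}N-2\omega(\epsilon)\ge R-o(1)-2\omega(\epsilon).
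\]
Letting $N\to\infty$ and then $\epsilon\to0$ gives $R\le C^*$. This completes the proof of Theorem~\ref{th:main}.

\section{Proofs of Corollary \ref{cor} and Proposition \ref{prop}}\label{sec:cor}

\subsection{Proof of Corollary \ref{cor}}

For both kinds of main channel, $\cP$ is regular, and the $\delta$-admissible sequences are exactly the sequences allowed by the model.

Write $C^*(\alpha)$ for $C^*$ with $\cQ=\cQ_\alpha$. For each $\delta>0$ and all large $N$, every eavesdropper strategy of the corollary is $\delta$-admissible for $\cQ_\alpha$. Theorem~\ref{th:main} thus provides the required codes at all rates below $C^*(\alpha)$.

Conversely, let $0\le\alpha'<\alpha$ and $0<\delta<\alpha-\alpha'$. A sequence that is $\delta$-admissible for $\cQ_{\alpha'}$ reads at most $\lfloor\alpha N\rfloor$ positions, and reading fewer positions cannot increase the leakage. The capacity is therefore at most $C^*(\alpha')$. The Hausdorff distance between $\cQ_\alpha$ and $\cQ_{\alpha'}$ is at most $2(\alpha-\alpha')$, so $C^*(\alpha')\to C^*(\alpha)$ by Lemma~\ref{lem:cont}. For $\alpha=0$, the model coincides with that of Definition~\ref{def:ach}.

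It remains to evaluate $C^*(\alpha)$. For an arbitrarily varying main channel, every $P$ is symmetrizable if \eqref{eq:sym} has a solution, and none is otherwise. For a compound main channel, suppose that $P$ is symmetrizable, with $PT$ and $PT'$ the point masses at $t$ and $t'$. Then $W_t(\cdot|x)=W_{t'}(\cdot|x')$ for all $x,x'\in\operatorname{supp}P$. So $W_t(\cdot|x)$ is constant on $\operatorname{supp}P$, and $F(P)=0$. Excluding these distributions does not change the supremum.

\subsection{Proof of Proposition \ref{prop}}

Let $\cX=\{0,1\}$. Let $Z(1)\triangleq BX$ and $Z(2)\triangleq B(1-X)$, where $B$ is an unobserved fair bit. The main channel outputs $Y\triangleq(J,Z(J))$, with $J$ uniform on $\{1,2\}$. For every $U$,
\[
I(U;Y)=\tfrac12I(U;Z(1))+\tfrac12I(U;Z(2))\le\max_sI(U;Z(s))\le I(U;X),
\]
so \eqref{eq:single} is zero.

Write $\cQ_\alpha=\{q_1,q_2\}$. For $\Prob[X=1]=1/4$, we have $I(X;Z(1))=h(1/8)-1/4$ and $I(X;Z(2))=h(3/8)-3/4$. Hence,
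\[
I(X;Y)-I(X;Z_{q_2})=I(X;Y)-\alpha h(1/4)-(1-\alpha)I(X;Z(2))>R_0\triangleq0.044-0.61\alpha .
\]
The same bound holds for $q_1$ when $\Prob[X=1]=3/4$. Assume that $R_0>0$, since otherwise there is nothing to prove. By \cite{CK}, for each $s\in\{1,2\}$ there are reliable codes of length $r$ and rate $R_0$ with leakage $o(r)$ to $Z_{q_s}^{1:r}$.

We now code across the two eavesdroppers, in the spirit of \cite{LPV}. Let $U$ and $K$ be independent uniform strings of $\lfloor rR_0\rfloor$ bits. Send $K$ with the first code and $K\oplus U$ with the second. The receiver recovers $U$, while
\[
I(U;Z_{q_1}^{1:2r})\le I(U;Z_{q_1}^{1:r},K\oplus U)=I(K;Z_{q_1}^{1:r})=o(r),
\]
and symmetrically for $q_2$. Taking $\ell=2r\to\infty$ in \eqref{eq:F} and applying Corollary~\ref{cor} shows that the capacity is at least $R_0/2$.

\section{Concluding remarks}\label{sec:concl}

For finite type~II, compound, and arbitrarily varying wiretap models with non-adaptive states, every rate below the secrecy capacity is achieved by explicit quasi-linear-time codes with exponentially small error probability and leakage. The same holds, with an arbitrarily small tolerance, under regular constraints on the main channel states and arbitrary compact constraints on the eavesdropper's state type. Secret sharing over a finite broadcast channel is a compound wiretap problem \cite{Zou}, so the codes also achieve the secret sharing capacity of any access structure over such a channel.

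Two questions are not settled here. The first is to find capacity-achieving explicit codes under non-regular constraints, for which Remark~\ref{rem:nonreg} gives only bounds. The second is to control the constants. They depend exponentially on the inner length, which in turn depends on how fast the supremum in \eqref{eq:F} is approached.

\appendices

\section{Proof of Lemma \ref{lem:inner}}\label{app:inner}

\emph{Step 1: removing $Q$.} Take $(Q,U,X^{1:\ell})$ whose value in \eqref{eq:F} exceeds $R_1$. Apply a uniform cyclic shift to $X^{1:\ell}$, and include the shift in $Q$. The value is unchanged, and each letter now has distribution $P$.

Next, take $r_0$ copies that share $Q$ and are independent given $Q$, and use $(Q,U_1,\dots,U_{r_0})$ as the auxiliary variable. The receiver's mutual information is at least $r_0I(U;Y_p^{1:\ell}|Q)$, and the eavesdropper's is at most $r_0I(U;Z_q^{1:\ell}|Q)+H(Q)$. For large $r_0$ and after renaming, we obtain $(U,X^{1:\ell})$ with all letters distributed as $P$ and
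\[
6\zeta\triangleq I_Y-I_Z-\ell R_1>0,\qquad I_Y\triangleq\min_{p\in\cP}I(U;Y_p^{1:\ell}),\qquad I_Z\triangleq\max_{q\in\cQ}I(U;Z_q^{1:\ell}).
\]

\emph{Step 2: a random code.} In the rest of this proof, asymptotics are as $k\to\infty$. Let $r\triangleq\lfloor k/\ell\rfloor$ and $L\triangleq\lceil2^{r(I_Z+3\zeta)}\rceil$. Draw independent words $w(u,l)\sim p_U^{\otimes r}$ for $u\in\{0,1\}^\kappa$ and $l\in\llbracket1,L\rrbracket$. There are $O(2^{r(I_Y-3\zeta)})$ words. To encode $u$, choose $l$ uniformly, pass $w(u,l)$ through $p_{X^{1:\ell}|U}$, and append $k-r\ell$ independent letters with distribution $P$. The decoder views the first $r\ell$ outputs as a word over $\cY^\ell$ and looks for a unique $w(u,l)$ whose empirical mutual information with it is at least $I_Y-\zeta$.

\emph{Step 3: reliability.} Let the states be i.i.d.\ with distribution $p\in\cP$. By concentration of the joint type, the transmitted word fails the test with probability $2^{-\Omega(r)}$, uniformly in $p$. By the method of types, any other word passes with probability at most $r^{O(1)}2^{-r(I_Y-\zeta)}$. The expected error probability is thus $2^{-\Omega(r)}$, uniformly in $p$.

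For each type of length $k$ on $\fT$, choose a member of $\cP$ that maximizes the probability of the sequences of that type. This gives a set $\cP_k$ of size $k^{O(1)}$ such that $p^{\otimes k}\le\sum_{p'\in\cP_k}(p')^{\otimes k}$ pointwise for every $p\in\cP$. By Markov's inequality, with probability $1-o(1)$, the code has average error probability $o(1)$ for all $p\in\cP$ simultaneously.

\emph{Step 4: secrecy.} We use the standard covering argument, see, e.g., \cite{Devetak,Wilde}. Let $\Gamma_0(\bs)$ be the mean of $\Gamma(u,\bs)$ over the codebook, which does not depend on $u$. Fix $q\in\cQ$, and let $\rho_w$ be the density matrix of $Z_q^{1:r\ell}$ given the word $w$. Since $Z_q^{1:r\ell}$ contains the states,
\begin{equation}\label{eq:cover}
\sum_{\bs}q^{\otimes k}(\bs)\,\E\|\Gamma(u,\bs)-\Gamma_0(\bs)\|=\E\Big\|\frac1L\sum_l\rho_{w(u,l)}-\E\rho_w\Big\| .
\end{equation}

Let $H_0\triangleq H(Z_q^{1:\ell})$ and $H_1\triangleq H(Z_q^{1:\ell}|U)$. Let $\Pi$ be the spectral projector of $\E\rho_w$ for the eigenvalues at least $2^{-r(H_0+\zeta)}$. Let $\Pi_w$ be that of $\rho_w$ for the eigenvalues at most $2^{-r(H_1-\zeta)}$. By Chebyshev's inequality, both $\E\Tr(\Pi\rho_w)$ and $\E\Tr(\Pi_w\rho_w)$ are $1-O(1/r)$. This is uniform in $q$, because $\sum_i\theta_i\log^2\theta_i$ is bounded over the distributions $(\theta_i)$ on a fixed finite set.

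Set $\rho'_w\triangleq\Pi\Pi_w\rho_w\Pi$. The gentle measurement inequality $\|\rho-\Pi\rho\Pi\|\le2\sqrt{1-\Tr\Pi\rho}$ gives $\E\|\rho_w-\rho'_w\|=O(r^{-1/2})$. By the Cauchy--Schwarz inequality and the independence of the words,
\[
\E\Big\|\frac1L\sum_l\rho'_{w(u,l)}-\E\rho'_w\Big\|\le\sqrt{\frac{\operatorname{rank}\Pi\cdot\E\Tr\big((\rho'_w)^2\big)}L}\le\sqrt{\frac{2^{r(H_0-H_1+2\zeta)}}L}\le2^{-r\zeta/2}.
\]
Hence, \eqref{eq:cover} is $o(1)$, uniformly in $q$.

Let $\phi_i(x|u)$ be the probability that the $i$th letter of $\phi(u)$ equals $x$. Its mean over the codebook is $P(x)$. Each of the $2^{O(k)}$ quantities $\|\Gamma(u,\bs)-\Gamma_0(\bs)\|$ and $\phi_i(x|u)$ depends on $L$ independent words and changes by at most $2/L$ when one word is changed. Since $L$ is exponential in $k$, McDiarmid's inequality and the union bound show that, with probability $1-o(1)$, all these quantities are within $1/k$ of their means. Some codebook therefore satisfies (b) and (c) with $o(1)$ in place of $\epsilon$, and has $|\phi_i(x|u)-P(x)|\le1/k$ for all $i,x,u$.

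\emph{Step 5: exact marginals.} Round $\phi$ to dyadic probabilities, finely enough that (b) and (c) hold with $\epsilon/2$ and the letter probabilities are within $2/k$ of $P$. Fix a negative power of two $\epsilon'\le\epsilon/2$, independent of $k$. Since $P$ has full support,
\[
P_{u,i}\triangleq\big(P-(1-\epsilon')\phi_i(\cdot|u)\big)/\epsilon'
\]
is a dyadic distribution for large $k$. Modify the encoder so that, with probability $\epsilon'$, it outputs a sample of $\prod_iP_{u,i}$. Then (a) holds, and $e$ and $\lambda$ increase by at most $\epsilon'$.

\section{Proof of Lemma \ref{lem:outer}}\label{app:outer}

We concatenate the secret sharing schemes given by Reed--Solomon codes \cite{MS} and by random linear codes \cite{CCG}.

\emph{Composition.} Apply a $d_2$-robust encoder, with independent coins, to each output symbol of a $d_1$-robust encoder. A set of at most $d_1d_2$ positions meets at most $d_1$ inner words in more than $d_2$ positions. All other inner words are decoded correctly, and their observed parts have distributions that do not depend on the outer symbols. The composition is therefore $d_1d_2$-robust.

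\emph{Reed--Solomon scheme.} Evaluate, at $b\le2^w$ distinct points of $\mathrm{GF}(2^w)$, a polynomial of degree less than $b-2d$ whose $d$ lowest coefficients are uniform and whose other $b-3d$ coefficients are the input. The minimum distance is $2d+1$, and any $d$ evaluations are uniform. The scheme is thus $d$-robust, with rate $1-3d/b$. Encoding and decoding take deterministic time $\tO(b)w^{O(1)}$ \cite{Gao}.

\emph{Binary scheme.} Fix $\theta>0$. For $w$ input bits, use $r\triangleq\lceil\theta w\rceil$ coins and length $b\triangleq w+2r$. Multiply the vector of input bits and coins by a $(w+r)\times b$ binary matrix. This encoder is $d$-robust if all nonzero vectors have images of weight greater than $2d$, and any $d$ columns of the last $r$ rows are linearly independent. For a uniform matrix, the union bound shows that these conditions fail with probability at most
\[
2^{bh(2d/b)-r}+2^{bh(d/b)-r}.
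\]
This is less than one for $d=\lfloor\beta_0b\rfloor$, a small $\beta_0>0$ depending on $\theta$, and large $w$. A suitable matrix is found by exhaustive search in time $2^{O(w^2)}$, and decoding takes time $2^{O(w)}$.

\emph{Assembly.} Let $w_1\triangleq\lceil\log n\rceil$ and $w_2\triangleq\lceil\log w_1\rceil$. Use a Reed--Solomon scheme over $\mathrm{GF}(2^{w_1})$. Encode each of its symbols with a Reed--Solomon scheme over $\mathrm{GF}(2^{w_2})$, whose length is $O(w_1/w_2)\le2^{w_2}$. Encode each resulting symbol with the binary scheme. Take the outer length as large as possible, and fill the remaining $O(\log n)$ positions with zeros.

Each level can have rate at least $1-\epsilon_0/4$ and robustness proportional to its length. Rounding costs $o(1)$ in rate. The fields are constructed by exhaustive search in time $\tO(n)$. Finding the binary matrix takes time $n^{o(1)}$, and each binary word is decoded in time $(\log n)^{O(1)}$. The lemma follows.

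\section{Proof of Lemma \ref{lem:int}}\label{app:int}

Let $A$ be the normalized adjacency matrix of the graph, and let $\theta\triangleq0.9^g$. Let $\tau_v$ be the type of $\bt$ on the $D$ channel uses at vertex $v$. These types average to $\tau(\bt)$. If the vertices of walk $j$ are distinct, then $\bt_j(\sigma)$ has distribution $\tau_{v_1}\otimes\dots\otimes\tau_{v_k}$, and $u_j\oplus o_j(\sigma)$ is uniform and independent of it.

For a uniform walk and $i<i'$, we have $\Prob[v_i=v_{i'}]=\Tr(A^{i'-i})/m\le1/m+\theta$. For $t_1,\dots,t_k\in\fT$, let $D_i\triangleq\operatorname{diag}(\tau_v(t_i))_v$. Then
\[
\E\prod_{i=1}^k\tau_{v_i}(t_i)=\frac1m\mathbf 1^\top D_1AD_2\cdots AD_k\mathbf 1 .
\]
All these matrices have operator norm at most one, and $A$ is within $\theta$ of $\mathbf 1\mathbf 1^\top/m$ in operator norm. Replacing the copies of $A$ one at a time shows that this expression is within $k\theta$ of $\prod_i\tau(\bt)(t_i)$. The average in the lemma therefore has mean at most
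\[
\bar f+|\fT|^kk\theta+k^2(1/m+\theta)\le\bar f+\epsilon
\]
for large $g$ and $m$. Changing one pair $(r_v,r'_v)$ affects at most $D$ blocks, so it changes the average by at most $D/n=k/m$. McDiarmid's inequality over the $m$ independent pairs gives the result.

\section{Proof of Lemma \ref{lem:pilot}}\label{app:pilot}

Call an indexed family of words over $\cA$ \emph{$\zeta$-independent} if any $j\le4$ words with distinct indices have a joint type within $\zeta$ of $\pi^{\otimes j}$. Set $\xi'\triangleq\xi/(|\cA|^2|\fT|)$ and $\zeta\triangleq(\xi')^2/128$. Inner products below are normalized by the length.

\emph{Step 1: a $\zeta$-independent family satisfies (a)--(c).} Property (a) is immediate.

Suppose that $r$ words have $(a,\mathbf v)$-correlation at least $\theta\ge\xi/8$. Their centered indicator vectors $(\mathbf 1\{a_\sigma^i=a\}-\pi(a))_i$ have norm at most one and pairwise inner products at most $\zeta$. The Cauchy--Schwarz inequality for their sum gives $(r\theta)^2\le r+r^2\zeta$. Hence,
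\begin{equation}\label{eq:list}
r\le2/\theta^2\le L_1\triangleq\lceil128/\xi^2\rceil .
\end{equation}
This proves (c).

If $\sigma$ violates (b), then for some $\sigma'\ne\sigma$, some entry $(a,a',t)$ of the difference in (b) has modulus greater than $\xi'$. Fix the entry and its sign. Let $\sigma_1,\dots,\sigma_r$ be distinct indices that fail in this way, with witnesses $\sigma'_1,\dots,\sigma'_r$. Define vectors $f_j$ by
\[
f_j^i\triangleq\big(\mathbf 1\{a_{\sigma_j}^i=a\}-\pi(a)\big)\mathbf 1\{a_{\sigma'_j}^i=a'\}.
\]
Each has inner product greater than $\xi'$ with the same vector $\pm(\mathbf 1\{t^i=t\})_i$.

Suppose that $l\ne j$ and $\sigma_l\ne\sigma'_j$. Then the index $\sigma_l$ occurs in only one factor of $f_j^if_l^i$, and that factor has mean zero under $\pi$. So $\langle f_j,f_l\rangle\le\zeta$. For each $j$, this covers all but at most two values of $l$. Hence, $(r\xi')^2\le2r+r^2\zeta$, and $r\le4/(\xi')^2$. Summing over the $2|\cA|^2|\fT|$ choices of entry and sign proves (b).

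\emph{Step 2: a short family.} For a large constant $C$ and every $w\ge1$, a $(\zeta/2)$-independent family of $2^w$ words of length $Cw$ can be built greedily. We require that the joint type of each new word with each tuple of at most three earlier words, including the empty tuple, be within $\zeta/8$ of the product of $\pi$ and the type of the tuple. By Hoeffding's inequality and a union bound over at most $4\cdot2^{3w}$ tuples, a word drawn from $\pi^{\otimes Cw}$ meets this requirement with positive probability. Applying the requirement at most four times gives $(\zeta/2)$-independence. Exhaustive search builds the family, and lists its words of high correlation, in time $2^{O(w)}$.

\emph{Step 3: concatenation.} We use the following known fact. For every $\theta_0>0$ and all sufficiently small constants $\rho>0$, consider a Reed--Solomon code of length $b$ and rate at most $\rho$ over $\mathrm{GF}(2^w)$. The $O(1)$ codewords that agree with a given word in at least $\theta_0b$ positions can be listed deterministically in time $\tO(b)w^{O(1)}$. This is Sudan's algorithm \cite{Sudan} in the implementation of Alekhnovich \cite{Alek}, with Berlekamp's root finding in characteristic two \cite{Berl}. Take $\theta_0\triangleq\xi/(8L_1)$ and such a $\rho$ with $\rho\le\zeta/96$.

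Replace each symbol of such a code by the corresponding word of a $\zeta_1$-independent family. Up to four distinct codewords have pairwise distinct symbols outside a fraction $6\rho$ of the positions. The resulting family is therefore $(\zeta_1+12\rho)$-independent.

Assume that $\zeta_1+12\rho\le\zeta$ and $\theta\ge\xi/4$. If a concatenated word has correlation at least $\theta$, then at least a fraction $\theta/2$ of its inner words have correlation at least $\theta/2$ with their parts of $\mathbf v$. At each outer position, list the inner words with this property. By \eqref{eq:list}, there are at most $L_1$ of them. Form $L_1$ outer words by taking the $j$th entry of every list, for $j\in\llbracket1,L_1\rrbracket$, with missing entries filled arbitrarily. The sought codeword agrees with one of these words in a fraction at least $\theta/(2L_1)\ge\theta_0$ of the positions. We list decode these words, re-encode the candidates, and keep those of correlation at least $\theta$. Listing at threshold $\theta$ thus reduces to listing inner words at threshold $\theta/2$.

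\emph{Step 4: assembly.} Let $w_1\triangleq\lceil\log N\rceil$ and $w_2\triangleq\lceil\log w_1\rceil$. Start from the family of Step 2 with $w=w_2$. Applying Step 3 over $\mathrm{GF}(2^{w_2})$, with outer length $O(w_1/w_2)\le2^{w_2}$, gives $2^{w_1}$ words of length $b_1=O(w_1)$. Applying it again over $\mathrm{GF}(2^{w_1})$, with outer length $\lfloor N/b_1\rfloor$, gives $2^{\Omega(N)}$ words that are $(3\zeta/4)$-independent.

Pad these words to length $N$ with $O(\log N)$ fixed letters. This changes types and correlations by $o(1)$, so the final family is $\zeta$-independent for large $N$. To compute the list in (c), use the thresholds $\xi/2$, $\xi/4$, and $\xi/8$ at the three levels, and then check the candidates. Each word of length $b_1$ is processed in time $(\log N)^{O(1)}$, and the outer level takes time $\tO(N)$.

\end{document}
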